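\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A note on egalitarian exchange in a general network:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network exchange a homogeneous good with their neighbors, each up to a peak amount. The main result of Chandramouli and Sethuraman (2020) states that an egalitarian mechanism for this problem is Pareto optimal, Lorenz dominant, envy-free and strategyproof, for both divisible and indivisible goods. We derive the first three properties from one elementary lemma on alternating walks. The proof covers both kinds of goods at once and allows link capacities; for indivisible goods the properties concern expected allocations. The same lemma shows that, with divisible goods, no coalition can make all its members strictly better off by misreporting peaks and hiding links. The remaining claim, link strategyproofness for indivisible goods, is false: with four agents, a single agent can manipulate every Lorenz dominant mechanism. We prove it under restrictions, for instance when the network is bipartite or when no hidden link joins two under-demanded agents.
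\end{abstract}

\section{Introduction}

Rationing without money is well understood in two-sided markets. Sprumont~\cite{spr} characterized the uniform rule for dividing one resource, and Bogomolnaia and Moulin~\cite{bm} found an egalitarian lottery over the matchings of a bipartite graph. Bochet et al.~\cite{bims} treated bipartite networks with arbitrary divisible supplies and demands, where their rule is Lorenz dominant and strategyproof. Manipulation of such rules by coalitions is studied in~\cite{cs11,moulin}.

Chandramouli and Sethuraman~\cite{cs} consider an arbitrary network in which agent $i$ wishes to exchange $b_i$ units with her neighbors. Their main result is that an egalitarian mechanism is Pareto optimal, Lorenz dominant, envy-free and strategyproof. For divisible goods this is their Lemma~1, where strategyproofness refers to peaks. For indivisible goods, their Theorem~1 and the paragraph after it give a fair lottery over maximum $b$-matchings, and their Theorem~2 asserts weak link group strategyproofness. The proof for indivisible goods splits agents into copies, applies the Gallai--Edmonds decomposition, builds a flow network, invokes the results of~\cite{bims}, and turns the flow back into a lottery. Two other lines of work are close to this note.

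\begin{itemize}
\item \textbf{Connection to kidney exchange}: With indivisible goods and unit peaks this is the model of Roth, S\"onmez and \"Unver~\cite{rsu}, who proved Lorenz dominance and individual strategyproofness. Algorithms and further proofs of fairness are due to Li et al.~\cite{li}, Garc\'ia-Soriano and Bonchi~\cite{gb}, and Chang, Khare and Shmoys~\cite{cks}. These works use the Gallai--Edmonds decomposition or the matching matroid.

\item \textbf{Connection to polymatroids}: The shortest earlier route to Lorenz dominance that we know (compare~\cite{li} and~\cite[Lemma~1]{cks}) has three steps. Alternating paths show that the largest amount a set of agents can receive is a submodular function~\cite{ef}. The bases of the resulting polymatroid are realized by lotteries~\cite{edm}. Finally, one base is Lorenz dominant, by the theorems of Fujishige~\cite{fuj} and Dutta and Ray~\cite{dr}.
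\end{itemize}

\textbf{Our Contributions}: We keep only the alternating walks with which that route begins. We solve a least-squares problem directly over the lotteries, so the solution is a lottery by construction. One walk shows that the agents below any given level together receive as much as they possibly can. Pareto optimality, Lorenz dominance and no envy then take a few lines (Theorem~\ref{t:fair}). No decomposition theorem, flow network, submodularity or induction on bottlenecks is needed. The two ingredients are old. The walk lemma goes back to Berge~\cite{berge} and underlies the exchange property of degree sequences in Bouchet and Cunningham~\cite{bc}. The link between least squares and tight level sets is Fujishige's~\cite{fuj}. The saving comes from combining them directly.

The same lemma handles incentives. For divisible goods we prove more than is claimed in~\cite{cs}: no coalition can make all its members strictly better off by misreporting peaks and hiding links together (Theorem~\ref{t:div}). For indivisible goods \emph{we do not prove Theorem~2 of~\cite{cs} as stated, because it is false}, already for a coalition of one agent (Theorem~\ref{t:false}). In its place we prove four necessary conditions for a profitable manipulation (Theorem~\ref{t:ind}). One of them gives the link strategyproofness of~\cite{rsu} for unit peaks.

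Section~\ref{s:fair} treats efficiency and fairness, and Section~\ref{s:strat} treats incentives. Neither relies on any of the results cited above. The Appendix checks that our mechanism gives the same allocation as the constructions of~\cite{cs}.

\section*{Definitions:}

A problem consists of a graph $G=(V,E)$ on $n$ agents, finite peaks $b_i\ge 0$, and link capacities $u_e\in[0,\infty]$. For $f\in\mathbb{R}^E$, the \emph{degree vector} $d_f$ is given by $d_f(i)=\sum_{e\ni i}f_e$. We write $y(S)=\sum_{i\in S}y_i$, and $\one_i$ for the $i$th unit vector. An \emph{exchange}, or $b$-matching, is a vector $f$ with $0\le f\le u$ and $d_f\le b$. In \emph{Model 1} (divisible goods) these vectors are real. In \emph{Model 2} (indivisible goods) the peaks, finite capacities and exchanges are integral. An exchange is \emph{maximum} if it maximizes $d_f(V)$.

A \emph{lottery} is a probability distribution on finitely many exchanges, and its \emph{allocation} is the expected degree vector. The allocations form a polytope $P$. In Model~1 the mean of a lottery is itself an exchange, so no randomization is needed. Agent $i$ has single-peaked preferences over her coordinate of the allocation, with peak $b_i$. In particular she prefers more to less on $[0,b_i]$.

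\medskip\noindent\underline{\textbf{Pareto Optimality:}} An allocation $x$ is Pareto optimal if no other $y\in P$ satisfies $y\ge x$.

\medskip\noindent\underline{\textbf{Lorenz Dominance:}} Let $L_k(y)$ be the sum of the $k$ smallest coordinates of $y$. An allocation $x$ is Lorenz dominant if $L_k(x)\ge L_k(y)$ for all $y\in P$ and $1\le k\le n$.

\medskip\noindent\underline{\textbf{No Envy:}} An allocation $x$ is envy-free if, whenever $i$ strictly prefers $x_j$ to $x_i$, no allocation that agrees with $x$ outside $\{i,j\}$ makes $i$ strictly better off.

\medskip\noindent\underline{\textbf{Strategyproofness:}} A nonempty coalition $C$ manipulates by hiding some links, each having an end in $C$. Links cannot be invented. In Model~1 the members may also report false peaks. In Model~2 the peaks are public, since peak strategyproofness is already shown to fail there in~\cite{cs}. A manipulation is \emph{profitable} if every member of $C$ is strictly better off. A mechanism is \emph{weakly group strategyproof} if no coalition has a profitable manipulation, and \emph{strategyproof} if no single agent has one.

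\section{Models 1 and 2: Divisible and indivisible goods}
\label{s:fair}

\subsection*{\underline{Alternating walks}}

Throughout, $\eps=1$ in Model~2, and $\eps$ is any sufficiently small positive number in Model~1. Given $f,g\in\mathbb{R}^E$, call a link $e$ \emph{blue} if $g_e>f_e$ and \emph{red} if $g_e<f_e$. An \emph{alternating walk} has links that are blue, red, blue, and so on; it may repeat nodes and links. For such a walk $W$ from $s$ to $t$, define $z_W\in\mathbb{R}^E$ by adding $\eps$ at each traversal of a blue link and subtracting $\eps$ at each traversal of a red link. Consecutive links cancel at their common node, so
\[
d_{z_W}=\eps(\one_s+\one_t)\ \text{ if $W$ has odd length},\qquad
d_{z_W}=\eps(\one_s-\one_t)\ \text{ otherwise}.
\]

\begin{lemma}\label{l:walk}
Let $f,g\in\mathbb{R}^E$, integral in Model~2, and let $U\subseteq V$ satisfy $d_g(U)>d_f(U)$. There is an alternating walk $W$ that starts in $U$ and either has odd length or ends outside $U$, such that, coordinate by coordinate, $f+z_W$ lies between $f$ and $g$ and $d_{f+z_W}$ lies between $d_f$ and $d_g$.
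\end{lemma}

\begin{proof}
In Model~2, take $|g_e-f_e|$ copies of each link $e$. At each node, pair blue ends with red ends for as long as possible. This leaves $|d_g(i)-d_f(i)|$ unpaired ends at $i$, blue if $d_g(i)>d_f(i)$ and red otherwise. Following the pairings joins the unpaired ends in pairs, by walks of alternating colors that use no copy twice. Since $U$ contains more unpaired blue ends than red ones, some blue end in $U$ is joined to another blue end or to a red end outside $U$. This walk is $W$. The two bounds hold because it uses distinct copies and two distinct unpaired ends.

In Model~1, record the signs of the numbers $g_e-f_e$, $d_{g-f}(i)$ and $d_{g-f}(U)$. Having these signs is a solvable system of homogeneous linear equations and strict inequalities with integer coefficients. It therefore has a rational solution, and hence an integral one, $q$. Take the walk found above for the pair $(0,q)$, with $\eps$ small.
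\end{proof}

In particular, if $f$ and $g$ are exchanges, then so are $f+z_W$ and $g-z_W$.

\subsection*{\underline{Egalitarian Mechanism}}

Fix $B>\max_i b_i$. The \emph{egalitarian allocation} $x$ is the unique minimizer over $P$ of the strictly convex function
\[
\Phi(y)=\sum_{i\in V}(B-y_i)^2 .
\]
The \emph{egalitarian mechanism} runs any lottery with allocation $x$. Write $S_\lambda=\{i: x_i\le\lambda\}$.

\begin{lemma}\label{l:level}
Let $f$ have positive probability in a lottery with allocation $x$. For every $\lambda$, the exchange $f$ maximizes $d_f(S_\lambda)$ over all exchanges. Consequently,
\begin{equation}\label{e:level}
y(S_\lambda)\le x(S_\lambda)\qquad\text{for all }y\in P.
\end{equation}
\end{lemma}

\begin{proof}
Suppose an exchange $g$ has $d_g(S_\lambda)>d_f(S_\lambda)$. Lemma~\ref{l:walk} gives an exchange $f+z_W$. Shifting a little probability from $f$ to $f+z_W$ moves $x$ in a direction $\one_s+\one_t$, or in a direction $\one_s-\one_t$ with $x_s\le\lambda<x_t$. The derivatives of $\Phi$ in these directions are $2(x_s+x_t-2B)$ and $2(x_s-x_t)$. Both are negative, a contradiction. Taking expectations gives~\eqref{e:level}.
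\end{proof}

\subsection*{\underline{Lorenz Dominance \& No Envy}}

\begin{theorem}\label{t:fair}
In both models, the egalitarian allocation $x$ is realized by a lottery over maximum exchanges. It is Pareto optimal and envy-free, and it is the unique Lorenz dominant allocation.
\end{theorem}

\begin{proof}
Since $S_B=V$, Lemma~\ref{l:level} shows that a lottery for $x$ uses only maximum exchanges. Thus $x$ has the largest total in $P$, and is Pareto optimal.

Suppose $i$ strictly prefers $x_j$ to $x_i$. Then $x_j>x_i$, so $S_{x_i}$ contains $i$ but not $j$. An allocation that gives $i$ more and agrees with $x$ outside $\{i,j\}$ would violate~\eqref{e:level}.

Let $y\in P$, and let $\lambda$ be its $k$th smallest coordinate. With $\alpha^+=\max(\alpha,0)$, inequality~\eqref{e:level} gives
\begin{align*}
k\lambda-L_k(y)=\sum_{i\in V}(\lambda-y_i)^+
&\ge\sum_{i\in S_\lambda}(\lambda-y_i)\\
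&\ge\sum_{i\in S_\lambda}(\lambda-x_i)
=\sum_{i\in V}(\lambda-x_i)^+\ge k\lambda-L_k(x).
\end{align*}
So $x$ is Lorenz dominant. Any Lorenz dominant allocation has the same sorted coordinates as $x$, hence the same value of $\Phi$, and so equals $x$.
\end{proof}

In particular $x$ does not depend on $B$. In Model~2 the lottery can be found by linear programming, as Theorem~1 of~\cite{cs} asserts: solve $\sum_f p_fd_f=x$, $\sum_fp_f=1$, $p\ge0$, where $f$ ranges over the maximum exchanges.

\section{Strategic Issues}
\label{s:strat}

Suppose a coalition $C$ has a profitable manipulation, which changes the egalitarian allocation from $x$ to $x'$. Since $x\le b$ and preferences are single-peaked,
\begin{equation}\label{e:gain}
x_i<b_i\quad\text{and}\quad x_i<x'_i\qquad\text{for all }i\in C.
\end{equation}
Put
\[
\lambda=\min_{i\in C}x_i,\qquad T=\{i:x'_i\le\lambda\},\qquad U=S_\lambda\setminus T .
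\]
Then $C\cap T=\emptyset$, so $U$ contains the member of $C$ that attains $\lambda$. On $U$ we have $x_i\le\lambda<x'_i$, so $x'(U)>x(U)$. We may therefore choose exchanges $f$ and $g$, of positive probability in lotteries for $x$ and $x'$ respectively, with $d_g(U)>d_f(U)$. In Model~1 we take $d_f=x$ and $d_g=x'$. We regard $g$ as zero on the hidden links.

Let $W=v_0v_1\cdots v_m$, from $s=v_0\in U$ to $t=v_m$, be the walk that Lemma~\ref{l:walk} gives for $f$, $g$ and $U$. A link has only one color. Hence, for any segment $Q$ of $W$ that starts with a blue link, $f+z_Q$ and $g-z_Q$ lie between $f$ and $g$. They are thus nonnegative and respect the capacities, and only their degrees need checking.

\begin{lemma}\label{l:hidden}
We have $d_f(s)<b_s$, the length $m$ is even, and $t\in T$. Moreover, for some even $\ell$, the link from $a=v_{\ell-1}$ to $a'=v_\ell$ is hidden, with $a\in C$ and $a'\in T$.
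\end{lemma}

\begin{proof}
Every $i$ with $d_f(i)<d_g(i)$ has $d_f(i)<b_i$. This is clear if $i$ reports her true peak, and otherwise it follows from~\eqref{e:gain}. Hence $d_f(s)<b_s$, and $f+z_W$ is an exchange of the true problem: in Model~1 because $\eps$ is small, and in Model~2 because $g$ is one too. By Lemma~\ref{l:level}, $f$ maximizes both $d_f(V)$ and $d_f(S_\lambda)$. The first forces $m$ to be even, so $t\notin U$. The second forces $t\in S_\lambda$. Thus $t\in T$.

Let $j$ be the largest even index with $v_j\notin T$; it exists because $s\notin T$. Let $Q$ be the segment $v_j\cdots v_m$. Passing from $g$ to $g-z_Q$ moves $\eps$ units of degree from $v_j\notin T$ to $t\in T$. This respects the reported peaks, since $t\notin C$ and $d_g(t)+\eps\le d_f(t)\le b_t$. But $g$ maximizes $d_g(T)$ in the reported problem, by Lemma~\ref{l:level}. So $Q$ contains a hidden link. A hidden link cannot be blue, so it is $v_{\ell-1}v_\ell$ with $\ell>j$ even. By the choice of $j$ we have $v_\ell\in T$. Hence $v_\ell\notin C$, and so $v_{\ell-1}\in C$.
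\end{proof}

Let $\hat f=f+z_{v_0\cdots v_{\ell-1}}$, the result of following $W$ only as far as $a$. Then
\begin{equation}\label{e:hat}
0\le\hat f\le u,\qquad d_{\hat f}=d_f+\eps(\one_s+\one_a).
\end{equation}

\subsection*{\underline{Model 1: Peak and Link Strategyproofness}}

\begin{theorem}\label{t:div}
With divisible goods, the egalitarian mechanism is weakly group strategyproof, even if a coalition may both misreport peaks and hide links.
\end{theorem}

\begin{proof}
Given a profitable manipulation, both $s$ and $a$ are below their peaks in $d_f=x$, by Lemma~\ref{l:hidden} and~\eqref{e:gain}. By~\eqref{e:hat}, $\hat f$ is then an exchange for small $\eps$. It is larger than the maximum exchange $f$, a contradiction.
\end{proof}

\subsection*{\underline{Model 2: Link Strategyproofness}}

The last step fails when $\eps=1$, and so does the conclusion.

\begin{theorem}\label{t:false}
With indivisible goods, no mechanism that always selects the Lorenz dominant allocation is link strategyproof, even for four agents and infinite capacities.
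\end{theorem}

\begin{proof}
Take agents $1,2,3,4$ with peaks $(2,1,1,1)$ and links $12$, $13$, $23$, $14$. The total degree of an exchange is even and at most $5$, hence at most $4$. One unit on each of $14$ and $23$ gives $(1,1,1,1)$, which is therefore the Lorenz dominant allocation.

Now let agent $1$ hide the link $14$, which isolates agent $4$. One unit on each of $12$ and $13$ gives $(2,1,1,0)$. This is at least as large as every allocation of the reported problem in every coordinate, so the mechanism selects it. Agent $1$ has moved from one unit to her peak.
\end{proof}

This refutes Theorem~2 of~\cite{cs}. The argument given there works with the arcs of the auxiliary flow network, and a link inside an odd component, such as $14$ here, is not one of those arcs. The next theorem shows that hiding such a link is the only way to profit. As in~\cite{cs}, let $V^U$ be the set of \emph{under-demanded} agents, those left below their peaks by some maximum exchange of the true problem.

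\begin{theorem}\label{t:ind}
With indivisible goods, suppose a coalition $C$ profitably manipulates the egalitarian mechanism by hiding links. Then:
\begin{itemize}
\item[(a)] some hidden link has both ends in $V^U$;
\item[(b)] $G$ is not bipartite;
\item[(c)] some $a\in C$ has $x_a\ge b_a-1$, and so gains at most one unit;
\item[(d)] $C$ is not a single agent with peak $1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the hidden link $aa'$ of Lemma~\ref{l:hidden}.

(a) Since $x_a<b_a$, Theorem~\ref{t:fair} gives $a\in V^U$. The vector $f+z_{v_0\cdots v_\ell}$ has degrees $d_f+\one_s-\one_{a'}$, where $d_f(s)<b_s$, and $s\neq a'$ because $s\notin T$. It is thus a maximum exchange that leaves $a'$ below her peak.

(b) and (c) Let $h$ be any maximum exchange with $d_h(a)<b_a$. By~\eqref{e:hat}, $d_{\hat f}\le b+\one_a$ and $d_{\hat f}(V)>d_h(V)$. Lemma~\ref{l:walk}, applied to $h$, $\hat f$ and $V$, gives a walk $R$ of odd length such that $h+z_R$ meets every constraint except possibly the peak of $a$. As $h$ is maximum, that peak is exceeded. This requires that both ends of $R$ are at $a$ and that $d_h(a)=b_a-1$. So $G$ has a closed walk of odd length, which proves (b). Also every maximum exchange gives $a$ at least $b_a-1$, which proves (c).

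(d) Suppose $C=\{a\}$ and $b_a=1$. Among the maximum exchanges with degree $0$ at $a$, choose $h$ with $d_h(T)$ largest. It uses no hidden link, so $d_h(T)\le d_g(T)$ by Lemma~\ref{l:level} for the reported problem. On the other hand, $g-z_W$ is an exchange of the true problem with total degree $d_g(T)+1$ on $T$. Apply Lemma~\ref{l:walk} to $h$, $g-z_W$ and $T$. The resulting walk has even length because $h$ is maximum, so it moves one unit into $T$ from outside. Since $a\notin T$, the new maximum exchange still has degree $0$ at $a$. This contradicts the choice of $h$.
\end{proof}

\noindent\textbf{Examples:} The network of Theorem~\ref{t:false} attains the bound in (c), and shows that (d) fails for peak $2$. Part (d) also fails for two agents. In a triangle with unit peaks everyone receives $2/3$, but two agents who hide their links to the third receive $1$ each.

Theorems~\ref{t:div} and~\ref{t:ind} also need every member to gain strictly. On the path $1,2,3,4,5$ with peaks $(2,2,1,2,2)$, the egalitarian allocation in either model is $(\frac32,2,1,2,\frac32)$. If agent $3$ hides the link $34$, it becomes $(1,2,1,2,2)$. Agent $5$ gains and agent $3$ loses nothing.

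\section{Conclusion}

The efficiency and fairness of egalitarian exchange follow from a single alternating walk, whether or not the goods are divisible. The two models differ in their incentives. With divisible goods the mechanism is weakly group strategyproof on every network. With indivisible goods and public peaks this remains true on bipartite networks, but in general Lorenz dominance and link strategyproofness are incompatible.

\section{Appendix}

\subsection{Agreement with the constructions of Chandramouli and Sethuraman}

The mechanism is described in three ways in~\cite{cs}, and we check that each yields $x$. The proofs above do not depend on this. Two of the descriptions call the rule of Bochet et al.~\cite{bims}. On a bipartite network with divisible goods and infinite capacities, that rule selects the allocation that Lorenz dominates all Pareto optimal allocations in $P$. By Theorem~\ref{t:fair}, it therefore minimizes $\Phi$ for that network.

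\medskip\noindent\textbf{The doubled network (Model 1).} Each agent has a left and a right copy, and each link $ij$ joins the left copy of either end to the right copy of the other. The minimizer of $\Phi$ in this network is unique, so by symmetry it has the form $(w,w)$. Averaging the two copies of each link shows that $w\in P$. Since $(x,x)$ is feasible in the doubled network, $w=x$.

\medskip\noindent\textbf{The linear programs (Model 2).} Let $r(S)$ be the maximum of $d_f(S)$ over exchanges, and let $P_{rank}=\{y\ge0: y(S)\le r(S)\text{ for all }S\}$. The programs raise all coordinates together within $P_{rank}$, freezing each one when it enters a tight constraint. In their output $y$, every $i$ thus lies in a set $R_i$ with $y(R_i)=r(R_i)$ and $y_i=\max_{j\in R_i}y_j$. By Lemma~\ref{l:level}, $x\in P_{rank}$ has the same property, with the sets $S_{x_i}$. If $x\ne y$, choose $i$ with $x_i\ne y_i$ and $\min(x_i,y_i)$ least. By symmetry suppose $y_i<x_i$. Then $x\ge y$ on $R_i$, strictly at $i$, so $x(R_i)>r(R_i)$, a contradiction.

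\medskip\noindent\textbf{The flow network (Model 2, positive peaks, infinite capacities).} Let $V^O$ consist of the agents outside $V^U$ that have a neighbor in $V^U$. Each agent $i$ supplies at most $b_i$, and there are three kinds of sink. Each $i\notin V^U$ has a private sink of capacity $b_i$. Each $j\in V^O$ has a further sink of capacity $b_j$, open to her neighbors in $V^U$. Each component $K$ of $G[V^U]$ with $|K|\ge2$ has a sink of capacity $b(K)-1$, open to its members.

This construction rests on the Gallai--Edmonds theorem~\cite[Theorem~3.2.1]{lp}, which we use as in~\cite[Lemma~4]{cs}. In any graph, let $D$ be the set of nodes missed by some maximum matching, and let $A$ be the set of their neighbors outside $D$. The theorem says that deleting any one node from a component of $D$ leaves a graph with a perfect matching. It also says that every maximum matching matches all but one node of each such component internally, matches $A$ into $D$, and matches all nodes outside $A\cup D$ among themselves.

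Apply it after replacing each agent $i$ by $b_i$ copies, where copies of linked agents are adjacent. By symmetry, $D$ and $A$ consist of the copies of $V^U$ and $V^O$. The copies of each $K$ with $|K|\ge2$ form one component of $D$. So every maximum exchange gives a flow that fills all sinks and has the degrees as its supplies.

Conversely, an integral maximum flow must then fill all sinks. Each $K$ sends to its own sink the peaks of its members, less one unit for one member, and by the theorem these amounts are the degrees of an exchange inside $K$. Read the flow into the further sink of $j\in V^O$ as trade with $j$, and match the agents outside $V^U\cup V^O$ among themselves. This gives a maximum exchange whose degrees are the supplies.

Every maximum flow is a convex combination of integral ones. Hence the supply vectors of maximum flows are exactly the allocations of lotteries over maximum exchanges. The sinks receive the same amounts in all these flows, so the minimizer of $\Phi$ has supply vector $x$.

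\end{document}
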